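# Non-Conjugate Inference by Conjugate Computations Is No Faster Than Accelerated Gradient Descent in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-gradient variational inference, natural-gradient methods, expectation propagation and the Laplace method all fit a non-conjugate Gaussian process (GP) model by solving a sequence of GP regressions. Each regression treats the prior exactly, so one might hope that few are needed however ill-conditioned the problem is. We show that this hope fails in the worst case, and we determine the optimal rate.

For probit classification with a kernel matrix $I\preceq K\preceq\kappa I$, every randomized method needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds of regressions to reach relative accuracy $\epsilon$. This holds for arbitrary pseudo-observations, unlimited side computation, polynomially many regressions per round, and regression means of any fixed polynomial precision. Accelerated gradient descent matches the bound using only products with $K$. A second construction gives the same bound when all marginal variances are returned to exponential precision, with $\kappa$ measured on a region containing the initial sublevel set.

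## 1 INTRODUCTION

Inference in a GP model takes one linear solve when the likelihood is Gaussian. For other likelihoods, the usual remedy is to replace each likelihood term by a Gaussian pseudo-observation, solve the resulting regression, and repeat.

Khan et al. (2016) derive such a method, PG-SVI, by splitting the variational bound and using a Kullback–Leibler (KL) proximal term. They argue that the splitting and the geometry can give faster rates than gradient descent. Their guarantee still depends on a Lipschitz constant, and they leave the choice of step-size open. This raises a question about the whole approach: with the best divergence, step-sizes and momentum, how many regressions does non-conjugate inference need?

We show that the answer is $\Theta(\sqrt\kappa\log(1/\epsilon))$, the rate of accelerated gradient descent. In particular, there is no black-box reduction from non-conjugate to conjugate inference, at the precisions we consider, whose number of rounds is polylogarithmic in $\kappa$, $1/\epsilon$ and the size of the dataset.

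Classical lower bounds do not give this result. They use a chain of variables whose links are discovered one at a time, but a regression with uniform weights activates every link at once. We build chains that the likelihood transmits almost without loss, and that a regression cannot follow until the method has learned which observations to weight.

## 2 VARIATIONAL INFERENCE

Let $z\sim\mathcal N(\mu,K)$ be a latent vector of length $N$, with labels $y_n\in\{\pm1\}$ and probit likelihood $p(y_n|z_n)=\Phi(y_nz_n)$. The loss $\ell=-\log\Phi$ satisfies

$$0<\ell''<1,\qquad \tfrac12t_-^2\le\ell(t)\le\tfrac12t_-^2+t_-+2,\tag{1}$$

where $t_\pm=\max(\pm t,0)$. We write $|\cdot|$ for the Euclidean norm and $\|z\|_*^2=z^TK^{-1}z$. Up to a constant, the negative log-posterior is

$$f(z)=\sum_n\ell(y_nz_n)+\tfrac12\|z-\mu\|_*^2,$$

and we denote its minimum by $f^*$.

Variational inference maximizes $\mathcal L(q)=\mathbb E_q\log[p(y,z)/q(z)]$ over Gaussians. Let $\mathcal L^*$ be the maximum, and let $C_0=\mathcal L^*-\mathcal L(\mathcal N(\mu,K))$ be the initial gap. If $q$ has mean $m$, then Jensen's inequality and $\ell''<1$ give

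$$-\mathcal L(q)\ge f(m),\qquad -\mathcal L\big(\mathcal N(m,(K^{-1}+I)^{-1})\big)\le f(m)+\tfrac12\log\det(I+K).\tag{2}$$

**Natural-Gradient Methods:** Khan and Lin (2017) express natural-gradient steps as conjugate computations. Rates for particular updates are given by Wu and Gardner (2024), Sun et al. (2025) and Lai and Chen (2026). The last work includes slow examples for the two updates it studies, but these do not constrain other updates. Park et al. (2026) obtain a $\sqrt\kappa$ rate with exact Gaussian expectations, and a lower bound for pointwise derivative queries.

**Second-Order Methods:** The lower bounds of Arjevani et al. (2019) and Carmon et al. (2020) concern oracles that are local to a query point. A regression is not local, since its weights need not come from the Hessian at any point.

**Matrix-Vector Methods:** Randomized lower bounds are known for eigenvalue problems (Simchowitz et al., 2018) and linear systems (Dereziński et al., 2026). Our oracle solves the linear systems of the model, so the difficulty has to come from the likelihood. We know of no earlier tight bound for randomized methods with this oracle.

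## 3 REGRESSION-BASED METHODS

### 3.1 THE ORACLE

For $\gamma\in[0,\infty)^N$, put $\Gamma=\mathrm{diag}(\gamma)$ and $V_\gamma=(K^{-1}+\Gamma)^{-1}$. A *regression of precision* $(\delta,\delta')$ takes $\gamma$ and $b\in\mathbb R^N$, and returns a mean $\hat m$ and marginal variances $\hat v$ with

$$|\hat m-V_\gamma b|\le\delta|b|,\qquad |\hat v_n-(V_\gamma)_{nn}|\le\delta'(V_\gamma)_{nn}\quad\text{for all }n.$$

A *method of width* $M$ knows $\mu$, $y$ and the likelihood, and accesses $K$ only through regressions. In each round it submits at most $M$ of them. It may be randomized, and its memory and computation are unlimited. It finally outputs a vector $m$.

### 3.2 SMOOTHNESS

We use one of two assumptions.

**(A1)** $I\preceq K\preceq\kappa I$.

**(A2)** $K\succeq I$, and $\nabla^2f(z)\preceq(1+\kappa)K^{-1}$ whenever $\|z-\mu\|_*^2\le100f(\mu)$.

A1 implies A2. The region in A2 contains the initial sublevel set of $f$.

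### 3.3 ACCURACY

We call $q$ *$\epsilon$-accurate* if

$$\mathcal L^*-\mathcal L(q)\le\epsilon C_0+\log\det(I+K).$$

The additive term excuses the method from fitting the covariance, which only strengthens a lower bound.

Our hard models have $K_{nn}\le2$. Then $\log\det(I+K)\le2N$ and $C_0\le f(\mu)+N$. By (2), the mean of an $\epsilon$-accurate $q$ satisfies

$$f(m)-f^*\le\epsilon f(\mu)+100N.\tag{3}$$

We prove that even (3) is hard to achieve.

## 4 SPECIAL CASES

The GP update of Khan et al. (2016, Section 6) keeps the covariance in the form $V_\gamma$. It moves the mean by a multiple of $V_\gamma[K^{-1}(m-\mu)+g]$, where $g$ estimates the gradient of the likelihood terms. The vector $K^{-1}(m-\mu)$ can be maintained from the identity $K^{-1}V_\gamma b=b-\Gamma V_\gamma b$. So each iteration takes $O(1)$ rounds, for any step-size and mini-batch.

Natural-gradient methods and parallel expectation propagation choose $(\gamma,b)$ from the current marginals. Newton's method for the Laplace approximation takes $\gamma_n=\ell''(y_nm_n)$. Gradient methods in the metric of the prior take $\gamma=0$. Damping, line searches and momentum stay within the model.

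Condition (3) also covers other inference tasks. Under the posterior, convexity and integration by parts give $\mathbb Ef(z)\le f^*+N$. Hence the posterior mode and mean satisfy (3), and a posterior sample satisfies it with probability at least $0.99$.

## 5 COMPLEXITY OF REGRESSION-BASED METHODS

Throughout, $c$, $C$ and $\epsilon_0$ are positive absolute constants. We assume $\kappa\ge100$ and $0<\epsilon\le\epsilon_0$. All proofs are in the appendix.

### 5.1 UPPER BOUND

The following is a consequence of the standard analysis of acceleration.

**Proposition 1.** *Under A2, a deterministic method of width one finds an $\epsilon$-accurate $q$ in $C\sqrt\kappa\log(1/\epsilon)$ rounds, provided $\delta\le(\epsilon/\kappa)^C$. It uses only $\gamma=0$ and ignores the variances.*

### 5.2 LOWER BOUNDS

Our main result says that the freedom to choose $\gamma$ does not improve this rate.

**Theorem 1.** *For every $M\ge1$ there is an $N\le(M\kappa/\epsilon)^C$ with the following property. Let $\nu\ge1$, and take any randomized method of width $M$ that uses at most*

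$$\frac c\nu\sqrt\kappa\,\log\frac1\epsilon$$

*rounds. There is a model of size $N$ satisfying A1 and $K_{nn}\le2$, and an oracle of precision $(N^{-\nu},N^{-1/2})$, for which the output satisfies (3) with probability at most $1/3$.*

Individual variances are available to precision $N^{-\nu}$ by taking $b$ to be a coordinate vector, which is how PG-SVI obtains them. The full vector of variances is available only to relative precision $N^{-1/2}$. Our second result removes this restriction under A2.

**Theorem 2.** *For every $M\ge1$ and $\delta\in(0,1/2)$ there is an $N\le(M\kappa\epsilon^{-1}\log(2/\delta))^C$ with the following property. Take any randomized method of width $M$ that uses at most $c\sqrt\kappa\log(1/\epsilon)$ rounds. There is a model of size $N$ satisfying A2 and $K_{nn}\le2$, and an oracle of precision $(\delta,\delta)$, for which the output satisfies (3) with probability at most $1/3$.*

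Thus Theorem 2 allows every mean and variance to be accurate to $\exp(-N^c)$.

## 6 HARD NON-CONJUGATE MODELS

Both constructions imitate the quadratic chain of Nesterov (2004) along random directions, as in the parallel lower bound of Nemirovski (1994). Put

$$\omega=\sqrt\kappa/10,\qquad L_0=\lceil\tfrac\omega8\log\tfrac1\epsilon\rceil,\qquad L=2L_0.$$

Let $v_0,\dots,v_L$ be independent uniform unit vectors in $\mathbb R^d$. For $x=(x_0,\dots,x_L)\in(\mathbb R^d)^{L+1}$, write $t_l=\langle v_l,x_l\rangle$ and $\Delta_l=t_{l-1}-t_l$.

All labels are $+1$, and

$$K=I+\mathbf A\mathbf A^T,\qquad\mu=N\mu^\circ.$$

The first $n$ rows of $\mathbf A$ are *source rows*. They equal $\sqrt{\omega/n}\,v_0$ on block $0$ and have $\mu^\circ_i=-\sqrt{\omega/n}$. The other rows form *levels* $l=1,\dots,L$. Level $l$ is a matrix $\lambda A_l$ acting on $(x_{l-1},x_l)$, with $\mu_i^\circ=\lambda\sigma>0$. Each construction specifies $d,n,\lambda,\sigma$ and $A_l$.

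Define

$$F(x)=\tfrac14|(\mu^\circ+\mathbf Ax)_-|^2+\tfrac12|x|^2,\qquad F_0(x)=\frac\omega4(1-t_0)_+^2+\frac{\omega^2}2\sum_{l=1}^L\psi(\Delta_l)+\tfrac12|x|^2,$$

where $\psi(\Delta)$ is either $\Delta^2$ or $\Delta_+^2$. We say that the model *follows the chain* if the rows of $\mathbf A$ have norm at most one and $|F-F_0|\le\epsilon\omega$ on the ball $|x|^2\le\omega$.

**Lemma 1.** *Suppose the model follows the chain, $N\ge\epsilon^{-3}$, and $m$ satisfies (3). Let*

$$x(m)=(I+\mathbf A^T\mathbf A)^{-1}\mathbf A^T(m-\mu)/N.$$

*If $|\hat x-x(m)|\le N^{-3}|m-\mu|$, then $\langle v_l,\hat x_l\rangle>(\epsilon/\kappa)|\hat x|$ for some $l>L_0$.*

It therefore suffices to hide the second half of the chain.

For Theorem 1, each row of $A_l$ has identity covariance, but half of its variance along $(v_{l-1},-v_l)$ comes from rare large values. The offset $\sigma$ makes the likelihood respond almost only to those values, so it couples $x_{l-1}$ strongly to $x_l$. Weights that are uninformed about the rare rows see almost no coupling. Hiding a direction by matching moments follows Diakonikolas et al. (2017).

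For Theorem 2, the coupling is carried by a tiny fraction of the rows, each only weakly aligned with the hidden direction.

## 7 DISCUSSION

We have determined the worst-case number of regression rounds for probit GP classification. One round suffices for a Gaussian likelihood. For the probit likelihood, no divergence function or step-size rule within our model improves on acceleration by more than a constant factor.

The result has limits. The hard kernels are synthetic, their prior means are large, and $N$ is a high-degree polynomial in $\kappa/\epsilon$. So the theorems are consistent with the speed-ups observed by Khan et al. (2016), and with upper bounds that are polynomial in $N$. They show that a better dimension-free rate requires more than a smoothness assumption.

We have not treated the logistic likelihood or oracles with infinite precision. It also remains open whether the bound holds under A1 when all $N$ variances are returned to high precision.

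## Appendix

"With high probability" means with probability tending to one as $\epsilon\to0$, uniformly in the other parameters. We give $v_0$ to the method for free.

Put $D=(I+\Gamma)^{-1}$ and $W=I-D$, so that $0\preceq W\preceq I$. Two applications of the matrix inversion lemma give

$$V_\gamma=D+D\mathbf AH^{-1}\mathbf A^TD,\qquad H=I+\mathbf A^TW\mathbf A\succeq I.\tag{4}$$

In each lower bound we simulate the oracle on a random model. With high probability, the model satisfies the assumptions, all answers are valid, and the method fails. Replacing any invalid answer by the exact one and averaging then gives a fixed model and a valid oracle.

## A Proof of Proposition 1

In the norm $\|\cdot\|_*$, the function $f$ is $1$-strongly convex, and it is $(1+\kappa)$-smooth on the region in A2. Its gradient in this metric is $Kg(z)+z-\mu$, where $g_n(z)=y_n\ell'(y_nz_n)$. This costs one regression with $\gamma=0$.

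Let $f_0=f(\mu)-f^*$. If the gradient errors are at most $e$, the accelerated method started at $\mu$ satisfies (Schmidt et al., 2011, Proposition 4)

$$\sqrt{f(m_k)-f^*}\le\big(1-(1+\kappa)^{-1/2}\big)^{k/2}\sqrt{2f_0}+C\sqrt\kappa\,e.$$

Since $K\succeq I$, the error at any point within $10\sqrt{f_0}$ of $\mu$ is at most $\delta|g(z)|\le\delta\|Kg(z)\|_*\le C\delta\kappa\sqrt{f_0}$. By induction and strong convexity, the iterates and extrapolated points stay within this distance of $\mu$, where A2 applies.

So the stated number of rounds gives $f(m)-f^*\le\epsilon f_0$. Output $q=\mathcal N(m,(K^{-1}+I)^{-1})$. By (2), its gap is at most $\epsilon f_0+\frac12\log\det(I+K)$, and $f_0\le C_0+\frac12\log\det(I+K)$. ∎

## B Proof of Lemma 1

Define $\phi>0$ by $2\cosh\phi-2=\omega^{-2}$, so that $\phi\le1/\omega$. The stationarity equations show that $F_0$ is minimized at $x_l^*=t_l^*v_l$, where

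$$t_l^*=\alpha\cosh\big((L+\tfrac12-l)\phi\big),\qquad\tfrac\omega2(1-t_0^*)=t_0^*+\omega^2(t_0^*-t_1^*),$$

and the second equation determines $\alpha>0$. The sequence decreases, so this holds for both choices of $\psi$.

Since $t_{l+1}^*\ge e^{-\phi}t_l^*$, the second equation gives $t_0^*\ge1/5$. Hence

$$t_l^*\ge\tfrac15e^{-L/\omega}\ge\epsilon^{1/4}/40.$$

Also $F_0(x^*)\le F_0(0)=\omega/4$.

Write $x=x(m)$ and $(m-\mu)/N=\mathbf Ax+e$. Then $\|m-\mu\|_*^2=N^2(|x|^2+|e|^2)$, which is the minimum over all such decompositions. Moreover $\min_e[\frac12(t+e)_-^2+\frac12e^2]=\frac14t_-^2$. Together with (1), these facts give

$$f(m)\ge N^2F(x),\qquad f^*\le N^2F(x^*)+N^{3/2}\sqrt\omega+2N,\qquad f(\mu)\le\omega N^2.$$

So (3) implies $F(x)\le F(x^*)+2\epsilon\omega\le\omega/2$, and therefore $|x|^2\le\omega$. Since the model follows the chain, $F_0(x)-F_0(x^*)\le4\epsilon\omega$. Strong convexity gives $|x-x^*|^2\le8\epsilon\omega$.

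There are $L_0\ge\omega$ blocks with $l>L_0$. One of them therefore has

$$\langle v_l,x_l\rangle\ge\epsilon^{1/4}/40-\sqrt{8\epsilon}.$$

Finally, $\|K\|\le2N$ and $f(m)\le\omega N^2$ give $|\hat x-x|\le2\sqrt\omega N^{-3/2}\le\epsilon$, using $N\ge L\ge\omega$. Thus $\langle v_l,\hat x_l\rangle\ge\epsilon$ and $|\hat x|<\kappa$. ∎

## C Proof of Theorem 1

Set

$$R=\lceil\kappa/\epsilon\rceil^{10},\quad w=MR^{10},\quad d=w^{100},\quad n=w^{201},\quad\lambda=4\omega/\sqrt n,\quad\sigma=\sqrt{\omega R}.$$

Let $\theta_l=(v_{l-1},-v_l)/\sqrt2$. Given the $v_l$, the matrices $A_l$ are independent. Each has $n$ independent rows

$$a_i=s_i\theta_l/\sqrt2+(I-\theta_l\theta_l^T/2)^{1/2}g_i.\tag{5}$$

Here $g_i\sim\mathcal N(0,I_{2d})$. Independently, $s_i$ equals $R$ or $-R$ with probability $1/(2R^2)$ each, and is zero otherwise. Thus $\mathbb Ea_ia_i^T=I$ and $N=(L+1)n\le w^{202}$.

### C.1 Properties of the Model

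**Lemma 2.** *With high probability, the model satisfies A1 and follows the chain, and every row of $\mathbf A$ has squared norm at most $N^{-1/2}$. Moreover, at every level,*

$$\Big\|\frac1n\sum_i\eta_i(a_ia_i^T-I)\Big\|_F\le R^2\qquad\text{for all }\eta\in[0,1]^n.\tag{6}$$

*Proof.* Let $G$ have rows $g_i$. By standard concentration bounds, the following hold with high probability at every level:

- $|a_i|^2\le4d$ for all $i$, and $\|A_l\|^2\le|A_l\theta_l|^2+\|G\|^2\le3n$.
- Each of the values $\pm R$ occurs $(1\pm R^{-1})n/(2R^2)$ times in $s$.
- $\|G\|_{2\to4}\le2n^{1/4}$. This uses Chevet's inequality, $\mathbb E\|G\|_{2\to4}\le\sqrt{2d}+(3n)^{1/4}$.

Each block meets at most two levels, so $\|K\|\le1+\omega+96\omega^2\le\kappa$. The squared row norms are at most $64\omega^2w^{-101}\le N^{-1/2}$.

For $|x|^2\le\omega$, we have $A_l(x_{l-1},x_l)=s\Delta_l/2+h$ with $n^{-1}\sum_ih_i^4\le16\omega^2$. Hence

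$$\frac1n\big|(\sigma\mathbf 1+s\Delta_l/2+h)_--(s\Delta_l/2)_-\big|^2\le\frac1n\sum_{s_i\ne0}(\sigma+h_i)^2+\frac1n\sum_{s_i=0}\frac{h_i^4}{\sigma^2}\le\frac{C\omega}R,$$

where Cauchy–Schwarz bounds the first sum. Also $n^{-1}|(s\Delta_l/2)_-|^2=(1\pm R^{-1})\Delta_l^2/8$. Summing over levels, with $\psi(\Delta)=\Delta^2$, gives

$$|F-F_0|\le CL\omega^3/\sqrt R\le\epsilon\omega.$$

For (6), regard $Z_i=a_ia_i^T-I$ as a vector. In a basis containing $\theta_l$, the coordinates of $a_i$ are independent, with mean zero, unit variance and fourth moments at most $R^2$. So the covariance of $Z_i$ has norm at most $CR^2$.

For independent $k\times k$ matrices $0\preceq Y_i\preceq\beta I$, the matrix Chernoff bound states that $\mathbb E\|\sum Y_i\|\le2\|\sum\mathbb EY_i\|+\beta\log k$ (Tropp, 2015, Section 5.1). Apply it to $Y_i=Z_iZ_i^T\mathbf 1\{|a_i|^2\le4d\}$, with $\beta=Cd^2$. Markov's inequality gives $\|\sum Z_iZ_i^T\|\le nR^4$ at all levels with high probability. Since $|\eta|\le\sqrt n$, this implies (6). ∎

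### C.2 From Regressions to Products

A *product round* consists of at most $w^7$ simultaneous queries per level, each of the form $A_lx$ (a right query) or $A_l^Tu$ (a left query). The next lemma uses the randomized range finder of Halko et al. (2011).

**Lemma 3.** *With high probability, each of up to $L$ rounds of regressions can be answered to precision $(N^{-\nu},N^{-1/2})$ using $C\nu$ product rounds. A vector $\hat x$ as in Lemma 1 can be computed from $m$ using $C$ further product rounds.*

*Proof.* By (4) and the bound on row norms, $\hat v_i=D_{ii}$ is a valid answer for the variances.

For the mean we must solve a system in $H$. Let $W_l$ be the part of $W$ at level $l$, and let $\bar\eta_l$ be its average diagonal entry. Write

$$A_l^TW_lA_l/n=\bar\eta_lI+E.$$

By (6), $\|E\|_F\le R^2$, however the weights were chosen. Multiplication by $E$ takes two product rounds.

Draw a standard Gaussian matrix $\Omega$ with $k=w^6$ columns. Compute $S=E\Omega$, and let $P$ project onto its range. Then

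$$\|P^\perp E\|^2=\|P^\perp(E^2-SS^T/k)P^\perp\|,\qquad\mathbb E\|E^2-SS^T/k\|_F^2\le3\|E\|_F^4/k.$$

So $\|P^\perp E\|\le1/w$ except with probability $3R^8/w^2$. A union bound covers all levels and regressions, since there are at most $2ML^2$ such pairs.

Two more product rounds give $PE=(EP)^T$. Replacing each $E$ by $PE$ yields a known matrix $\hat H$ with

$$\|H-\hat H\|\le32\omega^2/w\le w^{-1/2}/2.$$

The iteration $x\leftarrow x+\hat H^{-1}(\mathbf A^TDb-Hx)$ then contracts the error by $w^{-1/2}\le N^{-1/404}$ every two product rounds. After $O(\nu)$ iterations, return $Db+D\mathbf Ax$. The computation of $\hat x$ is the same with $W=I$. ∎

### C.3 A Single Level

We now show that left queries reveal little about $\theta_l$, as long as right queries have little overlap with it. The conditioning step is standard (Bayati and Montanari, 2011).

**Lemma 4.** *Fix a unit vector $\theta$, and let $A$ have rows (5). Consider an adaptive procedure, which may know $\theta$, making at most $w^8$ queries. Suppose its right queries are orthonormal, as are its left queries. Let $X$ and $U$ be their current spans, and suppose that $|P_X\theta|^2\le w^{-80}$ always.*

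*For a new left query $u$, write*

$$P_X^\perp A^Tu=\zeta e+g,\qquad e=P_X^\perp\theta/|P_X^\perp\theta|,\qquad g\perp e.$$

*Given the past, $g$ is standard Gaussian on $(X+\mathbb R\theta)^\perp$. With probability at least $1-\exp(-w)$, every left query has $|\zeta|\le w^5$.*

*Proof.* **Representing the answers.** Let $\vartheta=(\theta,1)/\sqrt2$. Given $s$, the matrix $A$ is distributed as the first $2d$ columns of a standard Gaussian matrix $\tilde A$ conditioned on $\tilde A\vartheta=s$. Given $s$, $\tilde AP_X$ and $P_U\tilde A$, the block $P_U^\perp\tilde AP_{X+\mathbb R\vartheta}^\perp$ remains standard Gaussian. This holds for adaptive queries by induction.

Put $\tau=|P_X\vartheta|^2$. Let $B$ be a Brownian bridge in $\mathbb R^n$ with $B(0)=0$ and $B(1)=s$. We generate the answers while maintaining

$$P_U^\perp\tilde AP_X\vartheta=P_U^\perp B(\tau).\tag{7}$$

For a right query $x$, put $\alpha=\langle x,\vartheta\rangle$. The part $P_UAx$ is already known. Decomposing $x$ along $P_X^\perp\vartheta$ shows that the other part has the law of $P_U^\perp\xi$, where

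$$\xi\sim\mathcal N\Big(\frac\alpha{1-\tau}\big(s-B(\tau)\big),\ \Big(1-\frac{\alpha^2}{1-\tau}\Big)I\Big).$$

This is the conditional law of $(B(\tau+\alpha^2)-B(\tau))/\alpha$. We take $\xi$ to be that increment, which preserves (7). If $\alpha=0$, we use independent noise.

For a left query $u$, the part $P_XA^Tu$ is already known, and $g$ is fresh Gaussian noise. Since $u\perp U$, equation (7) gives

$$\zeta=\frac{\sqrt{1/2-\tau}}{1-\tau}\langle u,s-B(\tau)\rangle+\frac{g'}{\sqrt{2(1-\tau)}},\tag{8}$$

where $g'$ is an independent standard normal variable.

**Changing the measure.** Let $\mathbb Q$ be the law of the same process when each $\zeta$ is replaced by an independent uniform variable on $[-w^5,w^5]$. The conditional density of (8) is at most one. Therefore the probability that the $j$th left query is the first with $|\zeta|>w^5$ is at most

$$(2w^5)^{j-1}\,\mathbb Q\big(\text{the right side of (8) at that query exceeds }w^5\text{ in magnitude}\big).\tag{9}$$

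Under $\mathbb Q$, the history depends on $s$ only through values of $B$ at increasing times, each chosen from the earlier history. The transition densities of the bridge telescope. So, given the history, the $s_i$ are independent, with their prior probabilities reweighted by

$$\exp\Big(\frac{s_iB_i(\tau)-\tau s_i^2/2}{1-\tau}\Big).$$

Writing $\chi=\exp(-\tau R^2/(2-2\tau))$, their means are

$$\bar s_i=\frac{R^{-1}\chi\sinh\big(RB_i(\tau)/(1-\tau)\big)}{1-R^{-2}+R^{-2}\chi\cosh\big(RB_i(\tau)/(1-\tau)\big)}.$$

**Bounding the tail.** By the reflection principle, $\sup_{t\le w^{-80}}\|B(t)\|_\infty\le w^{-35}$ except with probability $Cn\exp(-cw^{10})$. When this bound holds, Taylor expansion gives

$$|\bar s_i-B_i(\tau)|\le CR^2w^{-105}.$$

The linear term cancels because $\mathbb Es_i^2=1$. As $n=w^{201}$, we obtain $|\bar s-B(\tau)|\le1$.

The vector $u$ is determined by the history, so Hoeffding's inequality gives

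$$\mathbb Q\big(|\langle u,s-\bar s\rangle|>w^5/3\big)\le2\exp(-cw^{10}/R^2).$$

Both coefficients in (8) are at most one. Summing (9) over $j$, the failure probability is at most

$$w^8(2w^5)^{w^8}\,Cn\exp(-cw^{10}/R^2)\le\exp(-w).\qquad∎$$

### C.4 All Levels

**Lemma 5.** *If $\hat x$ is computed using $L_0$ product rounds, then with high probability $|\langle v_l,\hat x_l\rangle|\le w^{-40}|\hat x_l|$ for all $l>L_0$.*

*Proof.* We give the algorithm extra information. Before round $t$, it knows $v_0,\dots,v_{t-1}$ and $A_1,\dots,A_{t-1}$. During round $t$, we first answer its queries to levels above $t$, one at a time. We then reveal $v_t$ and $A_t$, which answers the remaining queries.

For each unrevealed block $l$, keep the span $X_l$ of the block-$l$ parts of all right queries and left answers so far. Whenever $X_l$ gains an orthonormal basis vector, we submit that vector as a right query to the adjacent levels above $t$. We also orthonormalize the left queries at each level. At the end, we add $\hat x_l$ to $X_l$.

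Each span has dimension at most $w^8$, and each level receives at most $w^8$ queries. We claim that every new basis vector of $X_l$ has inner product at most $6w^5/\sqrt d$ with $v_l$ in magnitude. This gives

$$|P_{X_l}v_l|^2\le36w^{-82}\le w^{-80},\tag{10}$$

which proves the lemma. There are two kinds of basis vector.

*Vectors chosen by the algorithm.* The density of $A_l$ relative to a standard Gaussian matrix is a function of $A_l\theta_l$. Let $X$ and $U$ be the query spans of that level. By construction, $A_l^TU\subseteq X$. Under the Gaussian law, the conditional distribution of $A_l\theta_l$ is therefore

$$\mathcal N\big(A_lP_X\theta_l,\ (1-|P_X\theta_l|^2)P_U^\perp\big).$$

So the likelihood of the history depends on each unrevealed $v_l$ only through $P_{X_l}v_l$. The direction of $P_{X_l}^\perp v_l$ is thus conditionally uniform. The claim fails for this vector with probability at most $2\exp(-cw^{10})$.

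*Vectors coming from left answers.* Condition on all the $v_j$ and on the other levels. Apply Lemma 4 to level $l$ with $X=X_{l-1}\oplus X_l$, stopping before any violation of (10).

Since $|\zeta|\le w^5$, the new part of the answer is within $2w^5$ of a standard Gaussian vector on $X^\perp$, except with probability $C\exp(-w)$. With a failure probability of the same order, each of its two blocks has norm at least $\sqrt d/2$. Each block also has inner product at most $3w^5$ in magnitude with the corresponding hidden vector. This gives the claim.

A union bound and induction over the queries show that, with high probability, the stopping rule is never used. ∎

Now suppose the method uses $T$ rounds. For a small enough $c$, the hypothesis of Theorem 1 gives $C\nu T+C\le L_0$. Lemma 3 then computes $\hat x$ within $L_0$ product rounds. Since $w^{-40}<\epsilon/\kappa$, Lemmas 1, 2 and 5 show that (3) fails with high probability. This proves Theorem 1. ∎

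## D Proof of Theorem 2

Let $d$ be a sufficiently large fixed power of $\lceil M\kappa\epsilon^{-1}\log(2/\delta)\rceil$. Set

$$n=d^{10},\qquad\rho=d^{-1/8},\qquad\sigma=d^{1/4},\qquad\lambda=\sqrt2\,\omega/(\rho d).$$

Write $v_l=\bar v_l/|\bar v_l|$ with $\bar v_l\sim\mathcal N(0,I_d)$, and put $\theta_l=(-\bar v_{l-1},\bar v_l)$.

Level $l$ consists of $d$ independent *groups* of $n$ standard Gaussian rows. In each group, one uniformly chosen row $g$ is replaced by the *planted row* $\rho\theta_l+\sqrt{1-\rho^2}\,g$. Thus $N=n(1+Ld)$.

### D.1 Properties of the Model

**Lemma 6.** *With high probability, this model follows the chain and satisfies A2.*

*Proof.* Let $G$ be $A_l$ with the terms $\rho\theta_l$ removed. Gaussian concentration and a union bound give, with high probability,

$$\big||\bar v_l|-\sqrt d\big|\le\log d,\qquad\|G_S\|^2\le C(d+|S|)\log N\tag{11}$$

for every level and every set $S$ of rows. In particular, the rows of $\mathbf A$ have norm at most one.

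If $|x|^2\le100\omega$, then (11) shows that fewer than $d$ entries of $G(x_{l-1},x_l)$ exceed $\sigma/4$ in magnitude. Applying (11) to these rows and to the $d$ planted rows gives

$$\lambda\big|(\sigma\mathbf 1+A_l(x_{l-1},x_l))_-\big|=\sqrt2\,\omega(\Delta_l)_++O(\lambda\sqrt d\,\sigma).$$

The error is $O(\omega d^{-1/8})$, so the model follows the chain with $\psi(\Delta)=\Delta_+^2$.

Since $f(\mu)\le\omega N^2$, each point in the region of A2 has the form $z=N(\mu^\circ+\mathbf Ax+e)$ with $|x|^2+|e|^2\le100\omega$. At a given level, let $S$ contain the rows with $z_i\le N\lambda\sigma/2$. Then

$$|S|\le2d+1600\omega/(\lambda\sigma)^2,$$

and so

$$\lambda^2\|(A_l)_S\|^2\le2\lambda^2\rho^2d|\theta_l|^2+2\lambda^2\|G_S\|^2\le10\omega^2.$$

Every other row of the level has $z_i\ge\sqrt N$, and hence $\ell''(z_i)\le1/N$. With $J=\mathrm{diag}(\ell''(z_i))$, we conclude that

$$\|K^{1/2}JK^{1/2}\|\le1+\|\mathbf A^TJ\mathbf A\|\le2+\omega+20\omega^2\le\kappa.\qquad∎$$

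### D.2 From Regressions to Messages

Normalize $|b|=1$. We simulate each round by two *stages* of public messages.

1. For each regression, every group posts $\sum_iW_{ii}a_ia_i^T$ and $\sum_iD_{ii}b_ia_i$. These posts and the known source rows determine $H^{-1}$ and $x=H^{-1}\mathbf A^TDb$.
2. For each of its rows $\mathbf a_i$ of $\mathbf A$, every group posts $\mathbf a_i^Tx$ and $\mathbf a_i^TH^{-1}\mathbf a_i$.

All these numbers, including the entries of $x$ and $H^{-1}$, are clipped to $[-N^2,N^2]$ and rounded to $C\log(N/\delta)$ bits. When the rows have norm at most one, (4) and $H\succeq I$ show that this gives precision $(\delta,\delta)$. One extra stage of the first kind gives the vector $\hat x$ of Lemma 1.

Define the *header* of a group to consist of its first-stage posts and the rounded pairs $(x,H^{-1})$. Over $L$ rounds, it has at most $d^3$ bits. The second-stage posts contain at most $\rho^{-2}=d^{1/4}$ bits per row. Given the header, they specify for each row a cell of a fixed partition of $\mathbb R^{2d}$.

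### D.3 A Single Group

The next proof combines an entropy argument in the style of Drucker (2012) with hypercontractivity, a tool used in related communication bounds by Dudeja and Hsu (2024).

Fix the coins, the source rows and all other groups. Let $\mathcal R$ be the set of inputs of one group that are consistent with the posts up to a given time. Let $P_\theta$ and $P_0$ be the laws of that group with and without its planted row, and put $\Lambda=P_\theta(\mathcal R)/P_0(\mathcal R)$.

**Lemma 7.** *If $\theta\sim\mathcal N(0,I_{2d})$ and the group has law $P_\theta$, then for $0<\beta\le1$,*

$$\Pr(\Lambda>1+\beta)\le10\beta^{-1}\sqrt{d^3/n}.$$

*Proof.* Work first under $P_0$, with $\theta$ independent. Let $\varphi$ be the standard Gaussian measure, and let $T_\rho$ be its noise operator. If $h_i$ is the conditional density of row $i$ given $\mathcal R$, relative to $\varphi$, then

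$$\Lambda=\frac1n\sum_iT_\rho h_i(\theta).$$

Let $S_i$ be the posted cell of row $i$, and put $\bar h_i=\mathbf 1_{S_i}/\varphi(S_i)$.

The KL divergence of $P_0(\cdot|\mathcal R)$ from $\prod_i\varphi(\cdot|S_i)$ is $\log[\prod_i\varphi(S_i)/P_0(\mathcal R)]$. The header and the cells determine $\mathcal R$, so the ratio inside this logarithm has expectation at most $2^{d^3}$. Jensen's inequality, superadditivity of KL and Pinsker's inequality give

$$\mathbb E\,\frac1n\sum_i\|h_i-\bar h_i\|_{L^1(\varphi)}\le\sqrt{2d^3/n}.$$

For any fixed partition, the functions $T_\rho\bar h_i$ are independent and have mean one. Gaussian hypercontractivity states that $\|T_\rho h\|_2\le\|h\|_{1+\rho^2}$ (Nelson, 1973). There are at most $2^{1/\rho^2}$ cells, so

$$\mathbb E\|T_\rho\bar h_i\|_2^2\le\sum_S\varphi(S)^{1-2\rho^2}\le4.$$

Therefore $Z=\|n^{-1}\sum_iT_\rho\bar h_i-1\|_1$ has mean at most $2/\sqrt n$. Changing one row changes $Z$ by at most $2/n$. By the bounded-differences inequality, its maximum over all $2^{d^3}$ headers has mean at most $2/\sqrt n+\sqrt{2d^3/n}$.

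Since $T_\rho$ contracts $L^1$, we obtain $\mathbb E_0|\Lambda-1|\le5\sqrt{d^3/n}$. Finally,

$$\Pr(\Lambda>1+\beta)=\mathbb E_0[\Lambda\mathbf 1\{\Lambda>1+\beta\}]\le(2/\beta)\,\mathbb E_0|\Lambda-1|.\qquad∎$$

### D.4 All Groups

Fix the coins and $\bar v_0$. Within each stage, let the groups post in order of decreasing level.

Each post depends only on that group's rows and on earlier posts. So, given the hidden vectors, the probability of a transcript is the product over groups of $P_{\theta_l}(\mathcal R)$. A group's ratio $\Lambda$ changes only when that group posts.

Set $\beta=1/(Ld)$. We claim that, with high probability, in every stage $k$ all groups at levels above $k$ keep $\Lambda\le1+\beta$.

Suppose the first violation occurs in stage $k$, at a post by a group of level $l>k$. Level $k$ has not yet posted in this stage. So every other group at a level at least $k$ still has $\Lambda\le1+\beta$. The probability of this event is therefore at most $(1+\beta)^{Ld}\le3$ times its probability in the model where those other groups have no planted rows.

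In that model, $\theta_l$ is independent of all other groups, because the lower levels involve only $\bar v_0,\dots,\bar v_{k-1}$. So Lemma 7 applies. Summing over at most $L^2d$ posts, the total failure probability is at most

$$30L^3d^2\sqrt{d^3/n}=30L^3d^{-3/2}.$$

This proves the claim.

For a small enough $c$, the method's $T$ rounds and the computation of $\hat x$ take $2T+1\le L_0$ stages. On the event in the claim, the joint law of the transcript and the hidden vectors is at most three times the law with no planted rows above level $L_0$.

Under that law, each $v_l$ with $l>L_0$ is independent of $\hat x$. Hence the probability that some such $l$ has $\langle v_l,\hat x_l\rangle>(\epsilon/\kappa)|\hat x|$ is at most

$$30L^3d^{-3/2}+3L\exp(-cd\epsilon^2/\kappa^2).$$

By Lemmas 1 and 6, condition (3) fails with high probability. This proves Theorem 2. ∎
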